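# Validity of nonstationary multivariate Matérn models: varying cross-correlations and a local criterion at short range

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the nonstationary multivariate Matérn theorem of Kleiber and Nychka in two directions. First, we keep their direct covariances, with arbitrary parameter functions and no nugget, and convert any measurable field of correlation matrices into an exactly valid, spatially varying cross-correlation coefficient. Their theorem is the constant case. Second, we drop the requirement that the smoothness and anisotropy parameters be averages. Here the parameter functions are smooth, bounded and nondegenerate, each cross-smoothness is at least the average of the direct ones, and the ranges are proportional to a small number $\varepsilon$. If $\delta$ is the infimum of the eigenvalues of the local coherence matrices, the model is valid when $\delta\ge c\varepsilon$ and invalid when $\delta<-c\varepsilon$, for a constant $c$ that we do not compute. For two processes, $\delta\ge c\varepsilon^2$ suffices. The orders of both sufficient conditions are optimal, and smoothness of the parameter functions cannot be replaced by continuity.

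*Keywords:* Coherence, Cross-covariance, Gårding inequality, Local stationarity, Matérn, Nonstationary

## 1. Introduction

Environmental and climate studies commonly record several variables over a large region. The dependence within each variable changes with the terrain, and the dependence between variables can change even in sign. A natural strategy is to fit a stationary model near each location and then join the fitted parameters into one covariance function. Our aim is to determine when such local descriptions lead to a nonnegative definite global model.

Let $\mathbf Z(x)=(Z_1(x),\dots,Z_p(x))'$, $x\in\mathbb R^d$, $p\ge2$, and write $C_{ij}(x,y)=\operatorname{Cov}(Z_i(x),Z_j(y))$. A matrix valued function $\mathbf C=(C_{ij})$ with $C_{ij}(x,y)=C_{ji}(y,x)$ is *valid* if all of its finite block matrices are nonnegative definite. We study functions of the form

$$
C_{ij}(x,y)=\beta_{ij}(x,y)\,\frac{\sigma_i(x)\sigma_j(y)}{|\Sigma_{ij}(x,y)|^{1/2}}\,M_{\nu_{ij}(x,y)}\big(Q_{ij}(x,y)^{1/2}\big),\tag{1}
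$$

where $M_\nu(r)=r^\nu K_\nu(r)$ is the Matérn function, $\sigma_i>0$, $\nu_{ij}>0$, the $d\times d$ matrix $\Sigma_{ij}$ is positive definite, and $Q_{ij}(x,y)=(x-y)'\Sigma_{ij}(x,y)^{-1}(x-y)$.

The stationary case was introduced by Gneiting et al. [12], who characterized validity for two isotropic processes. Apanasovich et al. [2] and Emery et al. [7] gave broad sufficient conditions for any number of processes.

Building on the univariate work of Paciorek and Schervish [22] and Stein [23], Kleiber and Nychka [16, Theorem 1] proved that (1) is valid when $(\beta_{ij})$ is a constant correlation matrix and

$$
\Sigma_{ij}(x,y)=\tfrac12\big(\Sigma_i(x)+\Sigma_j(y)\big),\qquad \nu_{ij}(x,y)=\tfrac12\big(\nu_i(x)+\nu_j(y)\big).\tag{2}
$$

They also observed that a valid kernel $(\beta_{ij})$ with $\beta_{ii}\equiv1$ must be constant, and so they handled varying coefficients by approximation. Kleiber and Genton [15] obtained varying coefficients in the presence of nugget effects. Spatially varying coregionalization [10] also produces them, but alters the direct covariances. The extensions of Kleiber and Porcu [17] and Dörr and Schlather [6] use normal scale mixtures, as does the space–time construction of Allard et al. [1]. Genton and Kleiber [11] review the field.

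Our first result contains the theorem of [16] and adds no assumption on the marginal parameters. It provides valid nonconstant coefficients with $\beta_{ii}\equiv1$, at every range and without a nugget. Our second result removes (2) altogether. For smooth parameter functions and short ranges, under the conditions of Section 3, validity of (1) is decided by the stationary models obtained by freezing the parameters at each location, up to a margin that vanishes with the range. Any stationary validity criterion can then be applied location by location.

The first construction uses the idea of convolving correlated white noises [24], see also [19], together with the Gaussian kernels of [22]. The second treats a covariance as a pseudodifferential operator, following Mallat et al. [20], and relies on the inequalities of Lax and Nirenberg [18] and Fefferman and Phong [9]. Escobar-Velasquez [8] used operators of variable order to define Matérn-type fields that are valid by construction. For locally stationary time series, uniform positive definiteness has been tied to a positive lower bound on the local spectrum [4, 5]. No such bound is available here, because Matérn spectra decay at rates that depend on both location and process.

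Section 2 treats varying cross-correlations and Section 3 gives the local criterion. Section 4 discusses sharpness, Section 5 contains examples, and Section 6 lists remaining questions. All proofs are in the Appendix.

## 2. Spatially varying cross-correlation

In this section $\sigma_i,\nu_i,\Sigma_i$ are arbitrary functions and (2) holds. Let $\varphi(\cdot\,;S)$ be the $N(0,S)$ density, and put

$$
V_{ij}=\big(\Sigma_i(x)^{-1}+\Sigma_j(y)^{-1}\big)^{-1},\qquad z_{ij}=V_{ij}\big(\Sigma_i(x)^{-1}x+\Sigma_j(y)^{-1}y\big).
$$

Thus $z_{ij}$ is a weighted midpoint of $x$ and $y$. We omit the arguments $(x,y)$ when they are clear.

**Theorem 1.** *Let $R(z,u)$, $z\in\mathbb R^d$, $u>0$, be a measurable function whose values are $p\times p$ correlation matrices. Define*

$$
\beta_{ij}(x,y)=\frac1{M_{\nu_{ij}}(Q_{ij}^{1/2})}\int_0^\infty\!\!\int_{\mathbb R^d}R_{ij}(z,u)\,\varphi(z-z_{ij};uV_{ij})\,(2u)^{\nu_{ij}-1}e^{-u-Q_{ij}/(4u)}\,dz\,du .\tag{3}
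$$

*Then $\beta_{ii}\equiv1$, $|\beta_{ij}|\le1$, and the model (1)–(2) is valid.*

A constant $R$ gives $\beta_{ij}=R_{ij}$, which is Theorem 1 of [16].

To compare with later work, consider the general mixture class described in [6, Section 5],

$$
\frac{\sigma_i(x)\sigma_j(y)}{|\Sigma_{ij}|^{1/2}}\int_0^\infty e^{-Q_{ij}/(4u)}g_{ij}(u,x,y)\,du,\qquad g(u,\cdot,\cdot)\text{ valid for every }u.\tag{4}
$$

The direct covariances of [16] have the weights $g_{ii}=(2u)^{\nu_{ii}-1}e^{-u}$. If these weights are retained, then $g_{ij}/((2u)^{\nu_{ij}-1}e^{-u})$ is a valid kernel whose diagonal entries are identically one, so it is constant in $(x,y)$. Such mixtures are therefore exactly the case of Theorem 1 in which $R$ does not depend on $z$. In particular, they cannot produce a varying co-located correlation when $\Sigma_i$ and $\nu_i$ are constant.

### 2.1. Closed forms and prescribed coefficients

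**Corollary 2.** *In Theorem 1, let $R=R(z)$.*

*(a) If $R_{ij}(z)=\sum_k b_k\cos(w_k'z+\theta_k)$ is a finite sum, then with $a_k=(1+\frac12w_k'V_{ij}w_k)^{1/2}$,*

$$
C_{ij}(x,y)=\frac{\sigma_i(x)\sigma_j(y)}{|\Sigma_{ij}|^{1/2}}\sum_k b_k\cos(w_k'z_{ij}+\theta_k)\,a_k^{-2\nu_{ij}}M_{\nu_{ij}}\big(a_kQ_{ij}^{1/2}\big).\tag{5}
$$

*(b) If $R_{ij}$ has a continuous Hessian of operator norm at most $\kappa$, then*

$$
|\beta_{ij}(x,x)-R_{ij}(x)|\le\tfrac12\kappa\,\nu_{ij}(x,x)\operatorname{tr}V_{ij}(x,x).
$$

*(c) Suppose that all $\Sigma_i,\nu_i$ are constant and that $\nu_{ij}$ is an integer for $i\ne j$. Let $B_{ij}=B_{ji}$ have bounded derivatives of all orders, including order zero. If the matrix with entries $R_{ii}=1$ and*

$$
R_{ij}=\big(1-\tfrac12\nabla'V_{ij}\nabla\big)^{\nu_{ij}}B_{ij},\qquad i\neq j,
$$

*is everywhere nonnegative definite, then $\beta_{ij}(x,x)=B_{ij}(x)$ for all $x$ and $i\ne j$.*

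Parts (a) and (b) need no regularity of $\Sigma_i$ or $\nu_i$. Part (b) says that the co-located coefficient follows $R$ closely wherever $R$ changes little over one correlation range.

## 3. Unconstrained parameter functions

We now discard (2) and let $\beta_{ij},\nu_{ij},\Sigma_{ij}$ be general functions of $(x,y)\in\mathbb R^d\times\mathbb R^d$, subject to three conditions.

- **(A1)** Each function is unchanged when $(i,x)$ and $(j,y)$ are exchanged, and $\beta_{ii}(x,x)=1$.
- **(A2)** The functions and their derivatives of all orders are bounded. The $\nu_{ij}$ and the eigenvalues of $\Sigma_{ij}$ are bounded away from zero.
- **(A3)** $\nu_{ij}(x,x)\ge\frac12\big(\nu_{ii}(x,x)+\nu_{jj}(x,x)\big)$ for all $x$.

The positive functions $\sigma_i$ remain arbitrary. Let $\mathbf C^\varepsilon$ be (1) with every $\Sigma_{ij}$ replaced by $\varepsilon^2\Sigma_{ij}$. The number $\varepsilon$ compares the correlation range with the distance over which the parameters change. After a change of units, small $\varepsilon$ means slowly varying parameters at a fixed range.

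### 3.1. Local coherence

Define

$$
F_{ij}(x,y,\omega)=\beta_{ij}\,(4\pi)^{d/2}\,2^{\nu_{ij}-1}\,\Gamma(\nu_{ij}+d/2)\,(1+\omega'\Sigma_{ij}\omega)^{-\nu_{ij}-d/2}\tag{6}
$$

and

$$
H_{ij}(x,\omega)=\frac{F_{ij}(x,x,\omega)}{\sqrt{F_{ii}(x,x,\omega)F_{jj}(x,x,\omega)}},\qquad \delta=\inf_{x,\omega}\lambda_{\min}\big(H(x,\omega)\big).
$$

The *frozen model* at $x$ is the stationary model with parameters $\beta_{ij}(x,x)$, $\nu_{ij}(x,x)$, $\Sigma_{ij}(x,x)$, and $H(x,\cdot)$ is its coherence matrix. By Cramér's theorem [3], all frozen models are valid exactly when $\delta\ge0$. Wherever $\beta_{ij}(x,x)\neq0$, (A3) is necessary for this, since otherwise $H_{ij}(x,\cdot)$ is unbounded.

### 3.2. Global validity

Let $\mathbf D^\varepsilon=\operatorname{diag}(C^\varepsilon_{11},\dots,C^\varepsilon_{pp})$. The global counterpart of $\delta$ is

$$
\lambda(\varepsilon)=\sup\{\lambda\in\mathbb R:\ \mathbf C^\varepsilon-\lambda\mathbf D^\varepsilon\text{ is valid}\}.
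$$

If $\mathbf D^\varepsilon$ is valid, then $\mathbf C^\varepsilon$ is valid exactly when $\lambda(\varepsilon)\ge0$.

**Theorem 3.** *Assume (A1)–(A3). There are $c,\varepsilon_0>0$, depending only on $d$, $p$ and the bounds in (A2), such that for $0<\varepsilon\le\varepsilon_0$ the function $\mathbf D^\varepsilon$ is valid and*

$$
|\lambda(\varepsilon)-\delta|\le c\varepsilon.\tag{7}
$$

*If $p=2$, then also*

$$
\lambda(\varepsilon)\ge\min(\delta,\tfrac12)-c\varepsilon^2.\tag{8}
$$

*In particular, for such $\varepsilon$, $\mathbf C^\varepsilon$ is valid if $\delta\ge c\varepsilon$, or if $p=2$ and $\delta\ge c\varepsilon^2$. It is invalid if $\delta<-c\varepsilon$.*

The conclusion covers all finite sets of locations, however numerous or close together. The criterion $\delta$ involves the parameters only at $x=y$. Local estimates may therefore be extended to pairs of locations by any rule satisfying (A1) and (A2), such as geometric means or midpoint values, and only the constants are affected.

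If all frozen models are valid, (7) shows that $\mathbf C^\varepsilon+c\varepsilon\mathbf D^\varepsilon$ is valid. Dividing the cross-covariances by $1+c\varepsilon$, or by $1+c\varepsilon^2$ when $p=2$, thus gives a valid model with unchanged direct covariances. This transfers the stationary conditions of [2, 7, 12] to short-range nonstationary models, including the conditions that are specific to dimension $d$.

The theorem also justifies, at short range, the direct use of a varying coefficient that was proposed without a guarantee in [16, Section 2.1].

**Corollary 4.** *Assume (2), (A1) and (A2). Suppose that the eigenvalues of $(\beta_{ij}(x,x))$ are at least $\eta>0$ for all $x$. Then $\mathbf C^\varepsilon$ is valid for $\varepsilon\le\min(\varepsilon_0,\eta/c)$. If $p=2$, it is valid for $\varepsilon\le\min(\varepsilon_0,\sqrt{\eta/c})$.*

## 4. Sharpness

The next result concerns the margins in Theorem 3, its regularity assumption, and the damping factor in (5).

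**Proposition 5.**

*(a) For each $p\ge2$ and $\delta\in[0,\frac12]$, there is a model satisfying (A1)–(A3) with this value of $\delta$ such that, for $0<\varepsilon\le1$,*

$$
\lambda(\varepsilon)\le\delta-c'\varepsilon^2\quad(p=2),\qquad \lambda(\varepsilon)\le\delta-c'\varepsilon\quad(p\ge3).
$$

*The constant $c'>0$ and the bounds in (A2) do not depend on $\delta$.*

*(b) Fix $\nu>0$ and $x_1\ne x_2$. There is a uniformly continuous $\tau:\mathbb R^d\to[1,2]$ with the following property for every $\varepsilon>0$. If a bivariate process has the direct covariances (1)–(2) with $\beta_{ii}\equiv1$, $\nu_i\equiv\nu$, $\Sigma_i=\varepsilon^2\tau I$, and its co-located correlation $\rho$ is Hölder continuous, then $\rho(x_1)=\rho(x_2)$.*

*(c) Let a bivariate process have stationary Matérn direct covariances with smoothnesses $\nu_1,\nu_2<d/2$, and co-located correlation $b\cos(w'x)$, $w\ne0$. Then $|b|\le c''\|w\|^{-\nu_1-\nu_2}$, where $c''$ depends only on the direct covariances.*

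By (a), the margin needed over the class (A1)–(A3) has exact order $\varepsilon^2$ for two processes and $\varepsilon$ for three or more. Special subclasses, such as that of Theorem 1, need no margin.

In (b), take $\beta_{12}(x,y)=\rho((x+y)/2)$, where $\rho$ is smooth and compactly supported, $|\rho|\le\frac12$ and $\rho(x_1)\neq\rho(x_2)$. Then $\delta\ge\frac12$, yet the model is invalid at every range. Continuity therefore cannot replace (A2).

Part (c) allows any cross-covariance. Formula (5) with $R_{12}(z)=\cos(w'z)$ attains the order $\|w\|^{-\nu_1-\nu_2}$ as $\|w\|\to\infty$. For these smoothnesses, no construction can improve on its amplitude by more than a constant factor.

## 5. Examples

### 5.1. Temperature and precipitation

The climate analysis in [16] has $d=2$, $\nu_1=\nu_2=2$ and $\Sigma_1=\Sigma_2=A^2I$, so $\beta_{12}(x,x)$ is the co-located correlation. By Corollary 2(c), every bounded map $\rho$ with bounded derivatives and

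$$
\sup_x\big|(1-A^2\Delta/4)^2\rho(x)\big|\le1
$$

is the co-located correlation of a valid model with exactly these direct covariances.

For instance, $\rho(x)=0.075+0.325\cos(w'x)$ spans the interval $[-0.25,0.4]$ reported there. It meets the condition whenever its wavelength is at least $3.8A$. With $a^2=1+A^2\|w\|^2/4$, the cross-covariance is

$$
\frac{\sigma_1(x)\sigma_2(y)}{A^2}\left[0.075\,M_2\Big(\frac{\|x-y\|}{A}\Big)+0.325\cos\Big(\frac{w'(x+y)}2\Big)M_2\Big(\frac{a\|x-y\|}{A}\Big)\right].
$$

### 5.2. Processes of unequal smoothness

Let $d=p=2$, and assume (2), (A1) and (A2) with a common, spatially varying anisotropy $\Sigma_1=\Sigma_2$. If $\rho(x)$ is the co-located correlation, then

$$
H_{12}(x,\omega)=\rho(x)\,\frac{\nu_1(x)+\nu_2(x)}{2\sqrt{\nu_1(x)\nu_2(x)}}.
$$

The model is valid at all sufficiently short ranges if $\sup|H_{12}|<1$, and invalid at all sufficiently short ranges if $\sup|H_{12}|>1$.

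For $\nu_1=1/2$ and $\nu_2=7/2$, the threshold for $\sup|\rho|$ is $\sqrt7/4\approx0.661$. The theorem of [16], and every mixture (4) with the same diagonal weights, has $|\beta_{12}|\le1$. It therefore reaches only $\Gamma(2)/\sqrt{\Gamma(1/2)\Gamma(7/2)}\approx0.412$.

## 6. Discussion

The two theorems serve different purposes. Theorem 1 gives an explicit guarantee for arbitrary marginal parameters and any range, but it determines the cross-coefficient by smoothing a chosen field $R$. Theorem 3 lets the modeler prescribe every parameter function, at the cost of smoothness and a short range.

Three questions remain. We have not computed $c$ and $\varepsilon_0$, so Theorem 3 does not yet certify a particular fitted model. It leaves a strip of width $O(\varepsilon)$ around $\delta=0$ undecided. Finally, the least regularity under which it holds lies somewhere between continuity and (A2).

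## Appendix

We use the representation [13, (3.471.9)]

$$
M_\nu(r)=\int_0^\infty(2u)^{\nu-1}e^{-u-r^2/(4u)}\,du,\qquad r\ge0.\tag{9}
$$

**Proof of Theorem 1.** By (9), formula (3) averages $R_{ij}$ against a probability density. Hence $\beta_{ii}\equiv1$ and $|\beta_{ij}|\le1$. Put

$$
d\mu=(4\pi u)^{d/2}(2u)^{-1}e^{-u}\,dz\,du,\qquad k_{i,x}(z,u)=\sigma_i(x)(2u)^{\nu_i(x)/2}\varphi(z-x;u\Sigma_i(x)).
$$

Completing the square gives

$$
\varphi(z-x;u\Sigma_i(x))\,\varphi(z-y;u\Sigma_j(y))=\frac{e^{-Q_{ij}/(4u)}}{(4\pi u)^{d/2}|\Sigma_{ij}|^{1/2}}\,\varphi(z-z_{ij};uV_{ij}).
$$

It follows that $k_{i,x}\in L^2(\mu)$ and

$$
C_{ij}(x,y)=\int R_{ij}\,k_{i,x}\,k_{j,y}\,d\mu.\tag{10}
$$

Given locations $x_l$ and real numbers $a_{il}$, set $v_i=\sum_la_{il}k_{i,x_l}$. Then

$$
\sum_{i,j,l,m}a_{il}a_{jm}C_{ij}(x_l,x_m)=\int v'Rv\,d\mu\ge0.\qquad\square
$$

**Proof of Corollary 2.** (a) The integral of $\cos(w'z+\theta)$ against $\varphi(z-z_{ij};uV_{ij})$ is $\cos(w'z_{ij}+\theta)e^{-uw'V_{ij}w/2}$. Substituting $a^2u$ for $u$ in (9) gives

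$$
\int_0^\infty(2u)^{\nu-1}e^{-a^2u-Q/(4u)}\,du=a^{-2\nu}M_\nu(aQ^{1/2}),
$$

and (5) follows.

(b) At $x=y$, formula (3) reads $\beta_{ij}(x,x)=\mathbb E R_{ij}(x+W)$. Here $U$ has the Gamma$(\nu_{ij},1)$ law and $W\mid U\sim N(0,UV_{ij})$. Since $\mathbb EW=0$ and $\mathbb E\|W\|^2=\nu_{ij}\operatorname{tr}V_{ij}$, Taylor's theorem gives the bound.

(c) The symmetric density $q$ of $W$ has characteristic function $(1+\frac12w'V_{ij}w)^{-\nu_{ij}}$. With $\mathcal A=(1-\frac12\nabla'V_{ij}\nabla)^{\nu_{ij}}$ and any Schwartz function $\psi$, the function $q*\psi$ is therefore Schwartz and satisfies $\mathcal A(q*\psi)=\psi$. Integration by parts gives

$$
\int(q*\mathcal AB_{ij})\,\psi=\int B_{ij}\,\mathcal A(q*\psi)=\int B_{ij}\,\psi .
$$

Both $q*R_{ij}$ and $B_{ij}$ are continuous, so they coincide. $\square$

The proof of Theorem 3 needs some notation. Write $\langle\omega\rangle=(1+\|\omega\|^2)^{1/2}$, and let $\mathcal S$ be the Schwartz space. Let $S^m$ consist of the smooth functions $a(x,y,\omega)$, or $a(x,\omega)$, such that

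$$
|\partial_{x,y}^\alpha\partial_\omega^\gamma a|\le c_{\alpha\gamma}\langle\omega\rangle^{m-|\gamma|}\qquad\text{for all }\alpha,\gamma.
$$

Dependence on $\varepsilon\in(0,1]$ is allowed if these bounds are uniform. The operator $\operatorname{Op}(a)$ has kernel

$$
(2\pi\varepsilon)^{-d}\int e^{\mathrm i(x-y)'\omega/\varepsilon}a(x,y,\omega)\,d\omega .
$$

For $a=a(x,\omega)$, the Weyl operator is $a^w=\operatorname{Op}(a(\frac{x+y}2,\omega))$.

We use four standard facts. For the first three, see [25, Chapter 4 and Section 9.3] and [21, Chapter 2]. For the fourth, see [9, 18] and [14, Theorems 18.6.8 and 18.6.14]. Each resulting bound depends on only finitely many derivative bounds of the given functions.

**(F1)** These operators map $\mathcal S$ into itself. The operator $a^w$ determines $a$, and its formal adjoint is $\bar a^w$. If $a$ and all its derivatives are bounded, then $a^w$ is bounded on $L^2$, uniformly in $\varepsilon$.

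**(F2)** If $a(x,y,\omega)\in S^m$, then $\operatorname{Op}(a)=b^w$, where for every $N\ge0$

$$
b-\sum_{k<N}\frac{(\mathrm i\varepsilon)^k}{k!}(\nabla_\omega\cdot\nabla_v)^k\,a(x+\tfrac v2,x-\tfrac v2,\omega)\Big|_{v=0}\in\varepsilon^NS^{m-N}.
$$

**(F3)** If $a\in S^m$ and $b\in S^{m'}$, then $a^wb^w=e^w$, where for every $N\ge0$

$$
e-\sum_{k<N}\frac{(\mathrm i\varepsilon/2)^k}{k!}(\nabla_x\cdot\nabla_\eta-\nabla_\omega\cdot\nabla_y)^k\,a(x,\omega)b(y,\eta)\Big|_{y=x,\,\eta=\omega}\in\varepsilon^NS^{m+m'-N}.
$$

**(F4)** If $a(x,\omega)$ is a nonnegative definite matrix, bounded together with all its derivatives, then $\langle a^w\psi,\psi\rangle\ge-c\varepsilon\|\psi\|^2$ for Schwartz $\psi$. If $a$ is scalar, $\varepsilon$ may be replaced by $\varepsilon^2$.

Varying smoothness makes the derivatives of $H$ grow logarithmically in $\omega$, so we need a small extension of (F4).

**Lemma 6.** *The conclusions of (F4) hold for nonnegative definite $a$ with entries in $S^{1/2}$.*

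**Proof.** Take a smooth dyadic partition of unity $\sum_{k\ge0}\chi_k(\omega)=1$ with $\chi_k\ge0$. Here $\chi_0$ has compact support, and $\chi_k=\chi(2^{-k}\cdot)$ for $k\ge1$, with $\chi$ supported in an annulus. The functions

$$
a_k(x,\omega)=2^{-k/2}(\chi_ka)(x,2^k\omega)
$$

are nonnegative definite, and their derivatives of each order are bounded uniformly in $k$.

By a change of variables, $(\chi_ka)^w$ is $2^{k/2}$ times the Weyl operator of $a_k$ with parameter $2^{-k}\varepsilon$ in place of $\varepsilon$. Hence (F4) gives

$$
\langle(\chi_ka)^w\psi,\psi\rangle\ge-c\,2^{k/2}(2^{-k}\varepsilon)^q\|\psi\|^2,
$$

with $q=1$, or $q=2$ in the scalar case. The right sides are summable in $k$. Each left side is the integral of $\chi_ka$ against the Wigner function of $\psi$, which is Schwartz. By dominated convergence, the left sides sum to $\langle a^w\psi,\psi\rangle$. $\square$

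The factors $\sigma_i$ affect neither validity nor $\lambda(\varepsilon)$, so from now on $\sigma_i\equiv1$. Observe that

$$
F_{ij}=\beta_{ij}\int_0^\infty(2u)^{\nu_{ij}-1}(4\pi u)^{d/2}e^{-u-u\,\omega'\Sigma_{ij}\omega}\,du.\tag{11}
$$

By (9) and the Fourier transform of a Gaussian, $C^\varepsilon_{ij}$ is exactly the kernel of $\operatorname{Op}(F_{ij})$. Let $\mathcal C$ be the matrix of these operators, and put

$$
\ell_i(x,\omega)=F_{ii}(x,x,\omega)^{-1/2},\qquad L=\operatorname{diag}(\ell_1^w,\dots,\ell_p^w),\qquad P=L\,\mathcal C\,L .
$$

For operators, $O(\cdot)$ refers to the $L^2$ operator norm. Until the end of the proof of Theorem 3, all constants depend only on $d$, $p$ and the bounds in (A2).

**Lemma 7.** *Assume (A1)–(A3). The entries of $H$ are bounded and lie in $S^{1/2}$. On $\mathcal S^p$,*

$$
P=H^w+\mathrm i\varepsilon G^w+O(\varepsilon^2),\tag{12}
$$

*where $G(x,\omega)$ is a real antisymmetric matrix with entries in $S^{-1/2}$. For small $\varepsilon$, the set $L\mathcal S^p$ is dense in $(L^2)^p$.*

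**Proof.** For a bounded function $m(x)$, let $T(m)$ consist of the real smooth functions $a(x,\omega)$, independent of $\varepsilon$, such that for all $\alpha,\gamma$

$$
|\partial_x^\alpha\partial_\omega^\gamma a|\le c_{\alpha\gamma}\langle\omega\rangle^{m(x)-|\gamma|}\,(1+\log\langle\omega\rangle)^{c_{\alpha\gamma}}.
$$

Orders add under multiplication. An $x$-derivative preserves the order, and an $\omega$-derivative lowers it by one. Also, $T(m)\subset S^t$ whenever $t>\sup m$.

Put $s_i(x)=\nu_{ii}(x,x)+d/2$. By (A2) and induction, any spatial derivative of a power $(1+\omega'\Sigma\omega)^s$ occurring here equals that power times a polynomial in $\log(1+\omega'\Sigma\omega)$ with coefficients in $S^0$. Therefore $F_{ij}\in S^0$, $\ell_i\in T(s_i)$ and $1/\ell_i\in T(-s_i)$. Using (A3), we also get

$$
\partial_v^\alpha F_{ij}(x+\tfrac v2,x-\tfrac v2,\omega)\big|_{v=0}\in T(-s_i-s_j)\qquad\text{for all }\alpha.
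$$

In particular, $H_{ij}\in T(0)\subset S^{1/2}$. No logarithm occurs in $H_{ij}$ itself, so it is bounded.

Fix an integer $n>\max_i\sup s_i$ and put $N=2n$. By (F2), the Weyl symbol of $\operatorname{Op}(F_{ij})$ is

$$
\sum_{k<N}(\mathrm i\varepsilon)^kq_k\pmod{\varepsilon^NS^{-N}},
$$

where $q_0=F_{ij}(x,x,\omega)$ and $q_k\in T(-s_i-s_j-k)\subset S^{-k}$. Compose with $\ell_i^w$ on the left and $\ell_j^w$ on the right, each time using (F3) up to total order $N$ in $\varepsilon$. Every further factor $\mathrm i\varepsilon$ comes with a real coefficient and one further $\omega$-derivative. Since $\ell_i,\ell_j\in S^n$, the symbol of $P_{ij}$ is

$$
\sum_{k<N}(\mathrm i\varepsilon)^kr_{k,ij}\pmod{\varepsilon^NS^{2n-N}},\qquad r_{k,ij}\in T(-k),\quad r_{0,ij}=H_{ij}.
$$

The remainder and the terms with $k\ge2$ lie in $\varepsilon^2S^0$. Thus (F1) gives (12) with $G_{ij}=r_{1,ij}\in S^{-1/2}$.

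By (A1), $P$ is formally self-adjoint, so its symbol is a Hermitian matrix for every $\varepsilon$. Comparing coefficients of $\varepsilon$ at a fixed $(x,\omega)$ shows that $\mathrm iG$ is Hermitian. As $G$ is real, it is antisymmetric.

The same expansion gives $\ell_i^w(1/\ell_i)^w=I+O(\varepsilon)$. For small $\varepsilon$, this operator is invertible on $L^2$, so it maps $\mathcal S$ onto a dense subspace. That subspace is contained in $\ell_i^w\mathcal S$. $\square$

**Proof of Theorem 3.** We first reduce the theorem to estimates for $P$, and then prove three bounds.

*Reduction.* The kernel $\mathbf C^\varepsilon-\lambda\mathbf D^\varepsilon$ is continuous, and its operator is bounded on $(L^2)^p$ by (F1) and (F2). The kernel is valid exactly when this operator is nonnegative. One direction follows by approximating point masses with test functions, and the other by Riemann sums.

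By the density statement in Lemma 7, validity is therefore equivalent, for small $\varepsilon$, to

$$
\langle P\psi,\psi\rangle\ge\lambda\langle P_0\psi,\psi\rangle\quad\text{for all }\psi\in\mathcal S^p,\qquad P_0=\operatorname{diag}(P_{11},\dots,P_{pp}).
$$

Since $H_{ii}=1$ and $G_{ii}=0$, (12) gives $P_0=I+O(\varepsilon^2)$. By the same equivalence, $\mathbf D^\varepsilon$ is valid for small $\varepsilon$. Moreover,

$$
\lambda(\varepsilon)=\big(1+O(\varepsilon^2)\big)\lambda^*,\qquad \lambda^*=\inf\{\langle P\psi,\psi\rangle:\psi\in\mathcal S^p,\ \|\psi\|=1\}.
$$

As $\delta$ is bounded, it suffices to prove (7) and (8) for $\lambda^*$.

*Lower bound in (7).* Lemma 6 applies to $H-\delta I$, and $G^w=O(1)$. By (12), $\lambda^*\ge\delta-O(\varepsilon)$.

*Upper bound in (7).* Fix $(x_0,\omega_0)$ and a real unit vector $v\in\mathbb R^p$. Put $r=\langle\omega_0\rangle$, $a=v'Hv$ and

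$$
\psi(x)=v\,(\pi\varepsilon/r)^{-d/4}\exp\big(\mathrm i\,\omega_0'x/\varepsilon-r\|x-x_0\|^2/(2\varepsilon)\big).
$$

Then $\|\psi\|=1$, and a Gaussian integration gives

$$
\langle H^w\psi,\psi\rangle=\mathbb E\,a(x_0+X,\omega_0+\Omega),
$$

where $X\sim N(0,\frac{\varepsilon}{2r}I)$ and $\Omega\sim N(0,\frac{\varepsilon r}2I)$ are independent.

The event $\|\Omega\|>r/2$ has probability at most $2d\varepsilon/r$, and $a$ is bounded. On the complementary event, $\langle\omega_0+t\Omega\rangle$ lies between $r/2$ and $3r/2$ for $0\le t\le1$. There we expand $a$ about $(x_0,\omega_0)$. The linear term integrates to zero by symmetry. Since $a\in S^{1/2}$, the remainder is at most a constant times

$$
r^{1/2}\big(\|X\|^2+\|\Omega\|^2/r^2\big),
$$

which has expectation $d\varepsilon r^{-1/2}$. Therefore $\lambda^*\le v'H(x_0,\omega_0)v+O(\varepsilon)$, uniformly in $x_0,\omega_0,v$. Taking the infimum proves (7).

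*The bound (8).* Let $p=2$, and write $h=H_{12}$, $g=G_{12}$ and

$$
\theta=\max(\sup|h|,\tfrac12)=1-\min(\delta,\tfrac12).
$$

Put $\psi_\pm=(\psi_1\pm\psi_2)/\sqrt2$ and $A_\pm=(\theta\pm h)^w$. With the inner product linear in its first argument, (12) becomes

$$
\begin{aligned}
\langle P\psi,\psi\rangle-(1-\theta)\|\psi\|^2={}&\langle A_+\psi_+,\psi_+\rangle+\langle A_-\psi_-,\psi_-\rangle\\
&+2\operatorname{Re}\langle\mathrm i\varepsilon g^w\psi_+,\psi_-\rangle+O(\varepsilon^2)\|\psi\|^2.
\end{aligned}\tag{13}
$$

We absorb the first-order term by completing two squares. Let

$$
B=\frac{\mathrm i\varepsilon}{2\theta}\,g^w,\qquad \phi_+=\psi_++B^*\psi_-,\qquad \phi_-=\psi_-+B\psi_+ .
$$

Expanding $\langle A_+\phi_+,\phi_+\rangle+\langle A_-\phi_-,\phi_-\rangle$ gives the first two terms on the right of (13), plus

$$
2\operatorname{Re}\langle(BA_++A_-B)\psi_+,\psi_-\rangle+\langle BA_+B^*\psi_-,\psi_-\rangle+\langle B^*A_-B\psi_+,\psi_+\rangle .
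$$

Since $g\in S^{-1/2}$, $h\in S^{1/2}$ and $\theta\ge\frac12$, facts (F3) and (F1) show that $BA_+B^*$ and $B^*A_-B$ are $O(\varepsilon^2)$. With $N=1$, they also show that $g^wh^w-h^wg^w=O(\varepsilon)$. Consequently

$$
BA_++A_-B=2\theta B+(Bh^w-h^wB)=\mathrm i\varepsilon g^w+O(\varepsilon^2).
$$

The right side of (13) thus equals

$$
\langle A_+\phi_+,\phi_+\rangle+\langle A_-\phi_-,\phi_-\rangle+O(\varepsilon^2)\|\psi\|^2.
$$

The scalar symbols $\theta\pm h$ are nonnegative, $\phi_\pm\in\mathcal S$, and $\|\phi_\pm\|=O(\|\psi\|)$. The scalar case of Lemma 6 now gives $\lambda^*\ge1-\theta-O(\varepsilon^2)$, which proves (8).

The final assertions of the theorem follow once $\varepsilon_0$ is decreased so that $c\varepsilon_0^2\le\frac12$. $\square$

**Proof of Corollary 4.** Under (2), condition (A3) holds with equality, and the integrals in (11) at $x=y$ form a Gram matrix. Hence $H=\beta(x,x)\odot H^0$, where $H^0(x,\omega)$ is a correlation matrix and $\odot$ is the Schur product. Then $H-\eta I=(\beta(x,x)-\eta I)\odot H^0$ is nonnegative definite. Thus $\delta\ge\eta$, and Theorem 3 applies. $\square$

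**Proof of Proposition 5.** (a) Let $J$ be the $p\times p$ matrix of ones, $A$ a real antisymmetric $p\times p$ matrix, and $e\in\mathbb R^d$ a unit vector. Take $\nu_{ij}\equiv1$, $\Sigma_{ij}\equiv I$ and

$$
\beta(x,y)=\delta I+(1-\delta)J+\sin(e'(x-y))\,A.
$$

Conditions (A1)–(A3) hold, and $H=\delta I+(1-\delta)J$ has smallest eigenvalue $\delta$.

The model is stationary with a continuous spectral density. Put $f(\omega)=(1+\|\omega\|^2)^{-1-d/2}$. At frequency $e/\varepsilon$, the spectral matrix of $\mathbf C^\varepsilon-\lambda\mathbf D^\varepsilon$ is a positive multiple of

$$
(\delta-\lambda)I+(1-\delta)J+\mathrm itA,\qquad t=\frac{f((1+\varepsilon)e)-f((1-\varepsilon)e)}{2f(e)}.
$$

On $0<\varepsilon\le1$, the ratio $|t|/\varepsilon$ is bounded and bounded away from zero. By Cramér's theorem,

$$
\lambda(\varepsilon)\le\delta+\lambda_{\min}\big((1-\delta)J+\mathrm itA\big).
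$$

For $p=2$, take $A_{12}=1$. The smallest eigenvalue is then $1-\delta-\sqrt{(1-\delta)^2+t^2}\le-t^2/(2+|t|)$.

For $p\ge3$, take $A=v_1v_2'-v_2v_1'$, where $v_1,v_2$ are orthonormal vectors in the kernel of $J$. On their span, the eigenvalues are $\pm t$.

(b) Let

$$
\tau(x)=1+\frac1{\log\big(\mathrm e+1/\operatorname{dist}(x,\{x_1,x_2\})\big)},\qquad\tau(x_1)=\tau(x_2)=1.
$$

Fix $\varepsilon$. For $t>0$, let $e_{x,t}\in L^2(\mu)$ be the unit vector

$$
e_{x,t}(z,u)=c_0\,t^{d/4}u^{\nu/2}\varphi(z-x;u\varepsilon^2tI).
$$

By (10), the normalizing constant $c_0$ does not depend on $x$ or $t$, and both processes have correlation function $\langle e_{x,\tau(x)},e_{y,\tau(y)}\rangle$. The map sending $e_{x,\tau(x)}$ to the standardized $Z_i(x)$ therefore extends to an isometry on the closed linear span of these vectors. Extend it by zero on the orthogonal complement, obtaining a contraction $W_i$. Put

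$$
\Phi(x,t)=\mathbb E\big[(W_1e_{x,t})(W_2e_{x,t})\big],\qquad\text{so that}\qquad\Phi(x,\tau(x))=\rho(x).
$$

For fixed $(z,u)$, the function $e_{x,t}(z,u)$ is holomorphic in $t$ on $\operatorname{Re}t>0$. On each compact subset of that half-plane, its modulus is at most a constant times $e_{x,t_1}(z,u)$ for some real $t_1>0$. Hence $t\mapsto e_{x,t}$ is holomorphic with values in complex $L^2(\mu)$, and $\Phi(x,\cdot)$ is real analytic on $(0,\infty)$.

Next let $U$ have the Gamma$(\nu,1)$ law, and put $\kappa=\min(1,\nu/2)$. By (9) and (10),

$$
\|e_{x,t}-e_{y,t}\|^2=2\,\mathbb E\big[1-\exp\big(-\|x-y\|^2/(4\varepsilon^2tU)\big)\big].
$$

Since $1-e^{-s}\le s^\kappa$ and $\mathbb EU^{-\kappa}<\infty$, we obtain

$$
|\Phi(x,t)-\Phi(y,t)|\le2\|e_{x,t}-e_{y,t}\|\le c_\varepsilon\|x-y\|^\kappa t^{-\kappa/2}.\tag{14}
$$

Together with the Hölder continuity of $\rho$, this gives, for some $\kappa'>0$,

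$$
\Phi(x_1,\tau(x))-\rho(x_1)=O(\|x-x_1\|^{\kappa'})\qquad\text{as }x\to x_1.
$$

By the choice of $\tau$, the right side is $O((\tau(x)-1)^N)$ for every $N$. The analytic function $\Phi(x_1,\cdot)-\rho(x_1)$ thus has a zero of infinite order at $t=1$, so it vanishes identically. The same argument applies at $x_2$. Letting $t\to\infty$ in (14) gives $\rho(x_1)=\rho(x_2)$.

(c) Take measurable, standardized versions of $Z_1,Z_2$, with spectral probability densities $f_1,f_2$. Let $\chi_n=\varphi(\cdot\,;n^2I)^{1/2}$. For the unitary Fourier transform,

$$
\mathbb E\,|\widehat{\chi_nZ_i}|^2=f_i*|\hat\chi_n|^2=:f_{i,n}.
$$

Parseval's identity and the Cauchy–Schwarz inequality give

$$
\left|\int\chi_n(x)^2\,b\cos(w'x)\,e^{-\mathrm iw'x}\,dx\right|
=\left|\mathbb E\int\widehat{\chi_nZ_1}(\omega+w)\,\overline{\widehat{\chi_nZ_2}(\omega)}\,d\omega\right|
\le\int\sqrt{f_{1,n}(\omega+w)f_{2,n}(\omega)}\,d\omega .
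$$

As $n\to\infty$, the left side tends to $|b|/2$. Also $f_{i,n}\to f_i$ in $L^1$, so $\sqrt{f_{i,n}}\to\sqrt{f_i}$ in $L^2$.

Finally, $\sqrt{f_i(\omega)}$ is at most a constant times $\|\omega\|^{-s_i}$, where $s_i=\nu_i+d/2\in(d/2,d)$. Hence $|b|$ is at most a constant times

$$
\int\|\omega+w\|^{-s_1}\|\omega\|^{-s_2}\,d\omega .
$$

This integral is finite, and by scaling it is proportional to $\|w\|^{d-s_1-s_2}=\|w\|^{-\nu_1-\nu_2}$. $\square$
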